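\documentclass[acmsmall,nonacm]{acmart}
\usepackage{xspace}
\newcommand\certain{\textup{\textsc{certain}}}
\newcommand\cert{\textup{Cert}}
\newcommand\fo{\textup{FO}\xspace}
\newcommand\logsp{\textup{L}\xspace}
\newcommand\depth{\textit{depth}}
\newcommand\stt{\textit{st}}
\newcommand\X{\mathcal X}

\begin{document}

\title{First-Order Rewritability and Boundedness in Consistent Query Answering for Graded Queries With Self-Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the boundedness conjecture for consistent query answering under primary keys. It predicts that certainty of a Boolean conjunctive query is first-order definable exactly when the greedy fixpoint algorithm computes it in a bounded number of steps. It is known for self-join-free and path queries. We prove it for all \emph{graded} unions of conjunctive queries (without constants, over nonempty keys), with no bound on the number of atoms, the self-joins or the size of blocks. These include the Berge-acyclic queries and the \emph{stratified} queries, which are the well-typed queries over schemas with no cycle of key references. For stratified queries we also show that certainty is either first-order definable or L-hard, and that one can decide which. We do not settle the conjecture for queries that are not graded.
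\end{abstract}

\maketitle

\section{Introduction}

A database assembled from several sources may hold several facts with the same primary key. Such facts form a \emph{block}, and a \emph{repair} keeps one fact of each block. In consistent query answering~\cite{ABC} no repair is preferred: a Boolean query $q$ is \emph{certain} if it holds in all of them. We write $\certain(q)$ for the problem of testing this on an input database.

This problem can be coNP-complete. In the best case it is definable in first-order logic (\fo), so that a single SQL query, run on the inconsistent data, solves it. It is therefore important to know which queries have such a rewriting and what the rewritings look like. Without self-joins both questions are answered~\cite{KW}. With self-joins, the known classifications concern particular shapes of queries, such as paths and rooted trees~\cite{KOWpath,KOWtree}.

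Padmanabha, Segoufin and Sirangelo~\cite{PSS} end their study of two-atom queries by proposing a general answer. The greedy fixpoint algorithm $\cert_k$ of~\cite{FPSS} under-approximates certainty, and each of its steps is first-order. Their \emph{boundedness conjecture} says that $\certain(q)$ is in \fo only if a fixed number of these steps computes it. One generic scheme would then supply every rewriting.

We prove this conjecture for \emph{graded} queries. Throughout, a query is a union of Boolean conjunctive queries without constants, and keys are nonempty. A query is graded if its variables can be given heights so that every atom descends from its key to its other positions, by amounts that depend only on the relation and the positions. The number of atoms, the self-joins and the width of the keys are unrestricted. All Berge-acyclic queries are graded. So are all \emph{stratified} queries, that is, all well-typed queries, however cyclic their joins, over schemas with no cycle of key references. Star and snowflake schemas are of this kind.

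Our second result is an effective dichotomy for stratified queries. Either $\certain(q)$ is in \fo, and a rewriting can be computed, or it is \logsp-hard. It is decidable which case holds.

Both results come from a theorem about arbitrary queries on \emph{layered} databases, in which keys refer only to lower levels and the number of levels is fixed. We show that a finite gadget, called a \emph{valve}, is the only obstruction to boundedness on such databases. The main difficulty is that a block can be arbitrarily large and can refer to arbitrarily many other blocks.

\paragraph*{Related work}
Figueira et al.~\cite{FPSS} proved that \fo-definability and boundedness coincide for self-join-free queries and for path queries, using the classifications of~\cite{KW,KOWpath}. Koutris, Ouyang and Wijsen~\cite{KOWtree} determined the \fo cases among rooted tree queries and within a larger class of queries with simple keys. We use none of these classifications. The graded queries contain the path queries and the constant-free rooted tree queries. They are incomparable with the self-join-free queries and with the two-atom queries.

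For Datalog, \fo-definability implies boundedness~\cite{AG}, and this extends to all properties preserved by homomorphisms~\cite{Rossman}. Certainty is not such a property, since adding a fact to a block can destroy it. We do borrow from~\cite{AG} the idea of applying locality to many disjoint copies of a structure.

Our dichotomy is modelled on the one between \fo and \logsp-hardness for constraint satisfaction~\cite{LLT,LT}, which Dorochko and Wrona~\cite{DW} extended to a class of infinite templates. Lemma~\ref{lem-system} adapts propagation arguments from that field. Our maximal states play the role of cores, and a mixing property is related to \fo-definability in~\cite{BBDL}. These results do not apply directly, because a block is a disjunction of unbounded width and because a key has only one block, which limits how gadgets can be glued.

\section{Preliminaries}

A schema is a finite set of relation symbols. Each has a signature $[n,l]$ with $1\le l\le n$: its arity is $n$ and its first $l$ positions, which we underline, form its {\bf key}. A {\bf database} is a finite set of facts. A {\bf block} is a maximal set of facts with the same symbol and the same key. A database is {\bf consistent} if its blocks are singletons, and {\bf thin} if they have at most two facts. A {\bf subdatabase} is a union of blocks. A {\bf restriction} is obtained by deleting facts without emptying a block. A {\bf repair} is a consistent restriction.

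A {\bf query} $q$ is a finite union of Boolean conjunctive queries without constants. With $q$ fixed, we call a database {\bf certain} if all its repairs satisfy $q$. We let $\kappa$ bound the arities and the numbers of variables and of atoms in each disjunct of $q$.

We recall the algorithm $\cert_k$~\cite{FPSS}. A $k$-set is a consistent set of at most $k$ facts of $D$. Let $\Delta_k^0$ contain the $k$-sets that satisfy $q$. Let $\Delta_k^{t+1}$ contain $\Delta_k^t$ and each $k$-set $S$ for which there is a block such that, for each of its facts $a$, some subset of $S\cup\{a\}$ is in $\Delta_k^t$. We say that $q$ is {\bf bounded} on a class of databases (by default, on all of them) if there are $k$ and $t$ such that a database of the class is certain iff $\emptyset\in\Delta_k^t$. For fixed $k$ and $t$ this condition is first-order.

We use an equivalent game. In each round Prover asks for a block, and his opponent answers with one of its facts, giving the same answer if the block was asked before. Let $\depth(D)$ be the least number of rounds in which Prover can force the answers to satisfy $q$. It is finite iff $D$ is certain. A database $E$ {\bf covers} $D$ if some map on elements sends each block of $E$ onto a block of $D$.

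\begin{lemma}\label{lem-game}
A query is bounded on a class iff the certain databases of the class have bounded depth. If $E$ covers $D$ then $\depth(D)\le\depth(E)$.
\end{lemma}
\begin{proof}
If Prover wins in $m$ rounds then, by downward induction on $i$, the set of answers after $i$ rounds is in $\Delta_m^{m-i}$. Conversely, by induction on $t$, he wins in $t$ more rounds once the answers contain a member of $\Delta_k^t$. To follow in $D$ a strategy for $E$, Prover asks for the image of each block and passes a preimage of the answer to the strategy. The covering map sends the answers in $E$ to answers in $D$.
\end{proof}

A {\bf grading} of $q$ gives an integer $o(R,i)$ to each position $i$ of each symbol $R$, and an integer $g(x)$ to each variable, so that:
\begin{itemize}
\item $o(R,i)>o(R,j)$ whenever $i$ is a key position and $j$ is not;
\item in each atom $R(x_1\dots x_n)$, the difference $g(x_i)-o(R,i)$ is the same for all $i$.
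\end{itemize}
The query is {\bf graded} if it has a grading, and {\bf stratified} if it has one in which all these differences are $0$. Equivalently, $q$ is stratified if the positions can be typed so that each variable has one type and the graph leading from the key types of each relation to its non-key types is acyclic.

Call $q$ Berge-acyclic if, for each disjunct, the multigraph joining each atom to its variables, with one edge per occurrence, is a forest. Such a query is graded: choose any $o$ meeting the first condition and propagate $g$ along the forest. The following queries all have cycles and self-joins:
\begin{align*}
q_1&=R(\underline{x}\,y)\land S(\underline{xu}\,y)\land S(\underline{xv}\,y)\land E(\underline{uv}),\\
q_2&=R(\underline{x}\,y)\land R(\underline{x'}\,y)\land E(\underline{xx'}),\\
q_3&=R(\underline{x}\,y)\land S(\underline{y}\,u)\land S(\underline{x}\,z)\land R(\underline{z}\,u).
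\end{align*}
The first two are stratified, and $q_3$ is graded but not stratified. Prover wins on every database certain for $q_1$ in four rounds, starting with an $R$-block, whereas $q_2$ expresses the complement of list colouring. The query $R(\underline x\,y)\land R(\underline y\,x)$ is not graded.

Our goal is to prove the following two theorems.

\begin{theorem}\label{thm-graded}
For a graded query $q$ the following are equivalent:
\begin{enumerate}
\item $\certain(q)$ is definable in \fo;
\item $q$ is bounded;
\item for some $c$, every certain thin database has a certain subdatabase with at most $c$ blocks.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm-stratified}
Let $q$ be a stratified query. Either $q$ is bounded, or $\certain(q)$ is \logsp-hard under first-order reductions. Given $q$, one can decide which case holds and, in the first case, compute a first-order rewriting.
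\end{theorem}

\section{Outline of the classification}

A database is {\bf $d$-layered} if its elements have levels in $\{1,\dots,d\}$ such that, in each fact, every element in a non-key position has a lower level than every element in a key position. The next theorem places no grading condition on the query. Valves, which depend on $q$ and $d$, are defined in Section~\ref{sec-valve}.

\begin{theorem}\label{thm-layered}
For every query $q$ and every $d$ the following are equivalent:
\begin{enumerate}
\item[(a)] some \fo sentence defines $\certain(q)$ on $d$-layered databases;
\item[(b)] there is no valve;
\item[(c)] for some $c$, every certain thin $d$-layered database has a certain subdatabase with at most $c$ blocks;
\item[(d)] $q$ is bounded on $d$-layered databases.
\end{enumerate}
These conditions are decidable given $q$ and $d$. If they hold, the bounds in (d) are computable. If they fail, $\certain(q)$ is \logsp-hard under first-order reductions, even on thin $d$-layered databases.
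\end{theorem}

$\bullet$ Section~\ref{sec-states} sets up a way of gluing falsifying repairs.

$\bullet$ Section~\ref{sec-valve} derives \logsp-hardness from a valve, and hence (b) from (a).

$\bullet$ Section~\ref{sec-trees} shows that if long chains of gadgets transmit no information, then certainty is witnessed by shallow tree-like covers.

$\bullet$ Section~\ref{sec-thin} uses this to derive (c) from (b). It then shows that, under (c), long chains transmit no information even through arbitrarily large interfaces.

$\bullet$ Section~\ref{sec-large} derives (d) by an induction on levels, and completes the proofs of Theorems~\ref{thm-layered} and~\ref{thm-stratified}.

$\bullet$ Section~\ref{sec-graded} unrolls an arbitrary database into a layered one and proves Theorem~\ref{thm-graded}.

\section{States and gadgets}\label{sec-states}

In Sections~\ref{sec-states}--\ref{sec-large} we fix $q$ and $d$, and all databases are $d$-layered unless stated otherwise. Each comes with a finite universe $U(D)$ that contains its elements. Copies and isomorphisms preserve levels.

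A set $X\subseteq U(D)$ is {\bf closed} if every fact whose key lies in $X$ has all its elements in $X$. These facts form a subdatabase $D[X]$ with universe $X$. The empty set is closed, and so is an intersection of closed sets. In a thin database the closure of $n$ elements has size bounded in terms of $n$, $d$ and the schema. Indeed, when we close a set in rounds, the highest level of a newly added element drops in each round.

A {\bf world over $D$} is a consistent database $w\not\models q$ with $U(w)\supseteq U(D)$, whose facts with key in $U(D)$ form a repair of $D$. Thus $D$ has a world iff it is not certain. A world over $D$ is also a world over each $D[X]$.

A {\bf pattern over $X$} is a conjunction of atoms with at most $\kappa$ distinct terms, each an element of $X$ or an existentially quantified variable. Each disjunct of $q$ is a pattern over $\emptyset$. The {\bf state} $\stt(w,X)$ is the set of patterns over $X$ that hold in $w$. It records, in particular, the facts of $w$ inside $X$. The number of possible states is bounded in terms of $|X|$.

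\begin{lemma}\label{lem-glue}
Let $w_1,w_2$ be worlds over $A$ whose universes meet exactly in $X=U(A)$, and suppose $\stt(w_1,X)\subseteq\stt(w_2,X)$. Then $w_1\cup w_2$ is consistent and satisfies the same patterns over $U(w_2)$ as $w_2$. In particular it falsifies $q$.
\end{lemma}
\begin{proof}
The two worlds contain the same repair of $A$, so the union is consistent. Consider a match of a pattern in the union. Take the atoms not matched into $w_2$, and replace each variable matched into $X$ by its image. This gives a pattern over $X$ that holds in $w_1$, hence in $w_2$. Its variables were matched outside $U(w_2)$, so they occur in no other atom and can be reassigned.
\end{proof}

A {\bf maximal state of $D$} is a state $\stt(w,U(D))$ that is maximal for inclusion among the worlds over $D$. We then call $w$ a {\bf maximal world} over $D$.

\begin{lemma}\label{lem-max}
\begin{enumerate}
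\item Every world over $D$ is contained in a maximal world over $D$.
\item A maximal world over $D$ is a maximal world over each $D[X]$.
\item The maximal states of a restriction $D'$ of $D$ are the maximal states of $D$ whose facts lie in $D'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), take a maximal state containing that of the given world, add a world having this state, and apply Lemma~\ref{lem-glue}. For (2), suppose a world over $D[X]$ has a larger state on $X$. Adding a copy of it, fresh outside $X$, gives by Lemma~\ref{lem-glue} a world over $D$ with a larger state. Item (3) holds because comparable states contain the same repair.
\end{proof}

Note that enlarging a world cannot change a state that is already maximal.

A {\bf gadget} is a database $G$ with a finite set of {\bf pins} $(X,\theta)$, where $X$ is closed and $\theta$ is a maximal state of $G[X]$. A {\bf model} of $G$ is a maximal world over $G$ that has state $\theta$ on $X$ for each pin. Suppose the universes of $G_1$ and $G_2$ meet in a set $X$ that is closed in both, with $G_1[X]=G_2[X]$. Their union, with all their pins, is the gadget obtained by {\bf gluing along $X$}. Its blocks are those of $G_1$ and $G_2$, and their closed sets remain closed.

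\begin{lemma}\label{lem-amalg}
A model of $G_1\cup G_2$ is a model of $G_1$ and of $G_2$. Conversely, models of $G_1$ and $G_2$ with the same state on $X$ combine into a model of $G_1\cup G_2$ with the same states on $U(G_1)$ and $U(G_2)$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem-max}(2). For the second, rename the extra elements of the two models apart, take the union, and apply Lemmas~\ref{lem-glue} and~\ref{lem-max}(1).
\end{proof}

We refer to this lemma as \emph{amalgamation}.

Maximality lets us enforce pins by ordinary facts. Given a pin $(X,\theta)$, take a world over $G[X]$ with state $\theta$ whose elements outside $X$ are fresh. Its facts with key not in $X$ form a {\bf witness} of the pin. We use two properties, the first by maximality of $\theta$ and the second by Lemma~\ref{lem-glue}.
\begin{itemize}
\item[(W1)] A world over $G$ that contains the facts of $\theta$ and the witness has state $\theta$ on $X$.
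\item[(W2)] Adding the witness to a world over $G$ with state $\theta$ on $X$ gives a world over $G$ with the same state on $U(G)$.
\end{itemize}

\section{Valves and L-hardness}\label{sec-valve}

A {\bf link} is a gadget $G$ with two closed sets $X,Y$, its {\bf ports}, such that $X\cap Y$ is contained in a pinned set. Its {\bf relation} $\rho$ consists of the pairs $(\stt(w,X),\stt(w,Y))$ for the models $w$ of $G$. A {\bf chain} of length $n$ is a union $H$ of links $G_1,\dots,G_n$, where $G_i$ has ports $X_{i-1},X_i$ and $G_{i+1}$ is glued to $G_1\cup\dots\cup G_i$ along $X_i$. Since $X_0\cap X_n\subseteq X_0\cap X_1$, the chain is itself a link with ports $X_0,X_n$. By amalgamation, its relation is the composition of those of its links.

A {\bf valve} is a link with an isomorphism $\iota:G[X]\to G[Y]$, through which we identify the states on the two ports, and with states $a,b$ such that $(a,a),(b,b)\in\rho$ and $b$ is not reachable from $a$ in $\rho$.

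\begin{proposition}\label{prop-hard}
If there is a valve then, on thin $d$-layered databases, $\certain(q)$ is \logsp-hard under first-order reductions and is not definable in \fo.
\end{proposition}
\begin{proof}
A chain of $n$ copies of the valve, glued through $\iota$, is again a valve. The restriction of $\iota^{-1}$ to $X\cap Y$ is a partial injection of $X$, so some power of it is the identity on its domain. Choosing $n$ accordingly, we may assume that $\iota$ fixes $K=X\cap Y$ pointwise. Fix models $w_a,w_b$ realizing $(a,a)$ and $(b,b)$. They agree on every pinned set, hence on $K$.

We reduce from the following problem: given a directed path and two distinct vertices $s,t$, does $s$ precede $t$? It is \logsp-complete under first-order reductions~\cite{Etessami}, and is not in \fo.

Delete the edge entering $s$, if there is one. Take a copy $X_v$ of $G[X]$ for each vertex $v$, all sharing $K$. For each edge $(u,v)$ take a copy of $G$ with ports $X_u,X_v$. Pin $a$ on $X_s$ and $b$ on $X_t$, and call this gadget $H$. To obtain a database $D$, keep in each copy only the facts used by $w_a$ or $w_b$. In $X_s$ keep only those of $a$, and in $X_t$ only those of $b$. Then add a witness for each pin. The database $D$ is thin, $d$-layered and first-order definable from the input.

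By (W1), a falsifying repair of $D$ extends to a model of $H$. If $s$ precedes $t$, this model gives a walk from $a$ to $b$ in $\rho$, so $D$ must be certain. Otherwise $s$ and $t$ lie on different paths. Amalgamate copies of $w_a$ along the path of $s$ and copies of $w_b$ along that of $t$, and then amalgamate the two results along $K$. By (W2) we obtain a falsifying repair of $D$.
\end{proof}

A chain {\bf mixes} if for any two of its models $w,w'$ there is a model with state $\stt(w,X_0)$ on $X_0$ and state $\stt(w',X_n)$ on $X_n$.

\begin{lemma}\label{lem-pump}
If there is no valve then for every $N$ there is $c$ such that every chain of length greater than $c$, all of whose ports have at most $N$ elements, mixes.
\end{lemma}
\begin{proof}
Suppose that $w,w'$ show that a chain $H$ does not mix. Let $a_i$ and $b_i$ be their states on $X_i$, and let $S_i$ be the set of states on $X_i$ reachable from $a_0$ through the first $i$ links. Then $a_i\in S_i$. Also $b_i\notin S_i$, as otherwise $b_n\in S_n$. The tuples $(H[X_i],a_i,b_i,S_i)$ have boundedly many isomorphism types. If those at $i<j$ are isomorphic, then $G_{i+1}\cup\dots\cup G_j$ is a valve, because its relation sends $S_i$ into $S_j$.
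\end{proof}

\section{Mixing and trees of parts}\label{sec-trees}

A {\bf decomposition} of $D$ consists of a closed set $Z$, a family $\X$ of closed subsets of $Z$, and a family of closed sets called {\bf parts}, such that:
\begin{itemize}
\item $\X$ is closed under intersection, and every set of at most $\kappa$ elements of $Z$ lies in a member of $\X$;
\item every member of $\X$ is a part, and the key of every fact lies in a part;
\item distinct parts meet only inside $Z$, and for each part $P$ the set $P\cap Z$ is $Z$ or a member of $\X$.
\end{itemize}
We identify a part $P$ with $D[P]$. Its {\bf ports} are the members of $\X$ that it contains. We write $B$ for the least member of $\X$.

A {\bf tree of parts} is a finite tree whose nodes are fresh copies of parts, adjacent nodes being glued along a common port. Its ports are those of its nodes. All nodes share $B$. The tree covers $D$ by a map that fixes $B$ and sends no other element into $B$.

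\begin{proposition}\label{prop-tree}
Suppose that strictly increasing sequences in $\X$ have at most $h+1$ terms, that the members of $\X$ have at most $N$ elements, and that every chain of length greater than $c$ with ports of size at most $N$ mixes. Let $\alpha$ be a maximal state of $D[B]$. If no world over $D$ has state $\alpha$ on $B$, then the same is true of some tree of parts whose diameter is bounded by a computable function of $c$ and $h$ alone.
\end{proposition}

The proof rests on a lemma about constraint systems. A {\bf system} has finitely many variables $v$, each with a database $A_v$, and finitely many constraints. A constraint is a gadget with a list of closed sets, its ports, any two of which meet inside a pinned set. Each port is labelled by a variable $v$ and identified with $A_v$. A variable may label several ports of one constraint. A \emph{solution} gives each $v$ a maximal state of $A_v$, so that each constraint has a model with these states on its ports.

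Let $T_0(v)=A_v$. To build $T_{t+1}(v)$, start from $A_v$. For each constraint and each of its ports labelled $v$, glue a fresh copy of the constraint to $A_v$ along this port. To each other port of the copy, labelled $v'$ say, glue a fresh copy of $T_t(v')$.

\begin{lemma}\label{lem-system}
Suppose that every chain of length greater than $c$ whose ports are copies of the $A_v$ mixes. If every constraint and every $T_{c+2}(v)$ has a model, then the system has a solution.
\end{lemma}
\begin{proof}
Call a set of states of $A_v$ \emph{definable} if it is the set of states on $A_v$ of the models of some gadget in which $A_v$ is closed. Call a family of nonempty lists of states $L(v)$ \emph{supported} if, for each port of each constraint, each state in the list of that port occurs in a model that has listed states on all ports.

\emph{There is a supported definable family.} Let $L_t(v)$ be the set defined by $T_t(v)$. The lists $L_{c+1}(v)$ are nonempty, and they are supported provided that $L_{c+1}(v)\subseteq L_{c+2}(v)$. Let $a\in L_{c+1}(v)$. We pass from $T_{c+1}(v)$ to $T_{c+2}(v)$ by gluing copies of constraints one at a time, each at a port $c+1$ constraints away from the root. Suppose the current gadget $T$ has a model with $a$ at the root. A model of $T_{c+2}(v)$ is a second model of $T$, and its state at the next gluing port extends to the next copy. View $T$ as a chain of length $c+1$ from the root to this port, with the side branches included in the links. By mixing and amalgamation, $a$ survives the next gluing. Hence $a\in L_{c+2}(v)$.

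\emph{A smallest such family consists of singletons.} Let $L$ be a supported definable family of least total size, and suppose $|L(v)|>1$. Fix $a\in L(v)$. A \emph{step} from $u$ to $u'$ is any link with ports identified with $A_u$ and $A_{u'}$ whose relation has projections exactly $L(u)$ and $L(u')$. A sequence of steps from $v$ to $u$ gives a chain. The set $S\subseteq L(u)$ of states reachable from $a$ through this chain is nonempty, and it is definable because we can pin $a$. If the sequence is longer than $c$ then $S=L(u)$ by mixing. So there is a longest sequence, possibly empty, with $S\ne L(u)$. Every step from $u$ then sends $S$ onto the whole list at its other end.

We claim that $L$ remains supported when $L(u)$ is replaced by $S$. Fix a constraint and a port $X$. Glue to each port a gadget defining its list. Every listed state still occurs at its port. Now treat the ports $Y\ne X$ labelled $u$ one at a time, gluing to each a gadget that defines $S$. At each untreated port $Y'$ every listed state continues to occur. Indeed, just before $Y$ is treated, the current gadget with ports $Y,Y'$ is a step, so it sends $S$ onto the list of $Y'$. At the end, every listed state at $X$ occurs in a model that respects the new lists on all other ports. This proves the claim, which contradicts minimality.

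A supported family of singletons is a solution.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-tree}]
If some member of $\X$ has no world, that part alone is the required tree. Assume otherwise. By an \emph{assignment} we mean a choice of maximal states for members of $\X$, with $\alpha$ on $B$.

We first show that, for each assignment to all of $\X$, some part has no maximal world agreeing with it on its ports. Suppose that every part $P$ has such a world $w_P$. Make their extra elements fresh and let $w$ be their union. For $X\in\X$, the set $X\cap P$ is a port of both $X$ and $P$, so $w_X$ and $w_P$ have the same state on it. If facts from two different worlds have the same symbol and key, this key lies in some $X\in\X$ and both facts belong to $w_X$. So $w$ is consistent, and its facts with key in $U(D)$ form a repair of $D$.

Consider a match in $w$ of a pattern over $B$, and choose $X\in\X$ containing the elements of $Z$ that it uses. The atoms matched into $w_P$ give a pattern over $X\cap P$, which therefore holds in $w_X$. A variable matched outside $Z$ concerns only one $P$. Hence the whole pattern holds in $w_X$. Thus $w$ is a world over $D$ with state $\alpha$ on $B$, a contradiction.

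Let the \emph{tier} of $X\in\X$ be the largest $\ell$ such that $\X$ contains a sequence $B=X_0\subsetneq\dots\subsetneq X_\ell=X$. In a tree of parts the intersection of two ports is a port. This follows by induction on the distance between their nodes, since the intersection lies in every gluing port between them. So two distinct ports of the same tier meet in a port of lower tier.

We prove the following for $\ell=h,\dots,0$. For each assignment $\beta$ to the members of tier at most $\ell$, some tree of parts $T_\beta$ of diameter at most $\Gamma_\ell$ has no maximal world agreeing with $\beta$ on all its ports of tier at most $\ell$. The case $\ell=h$ was just shown, with $\Gamma_h=0$. The case $\ell=0$ is the proposition.

Let $\beta$ be an assignment to the tiers below $\ell$. Form a system whose variables are the members of tier $\ell$. It has one constraint for each extension $\gamma$ of $\beta$ to these members. This constraint is the tree $T_\gamma$ with its ports of tier $\ell$, and with its ports of lower tier pinned according to $\beta$. No $\gamma$ is a solution. By Lemma~\ref{lem-system}, some constraint or some $T_{c+2}(v)$ has no model. This gadget is a tree of parts of diameter at most $\Gamma_{\ell-1}=(2c+5)(\Gamma_\ell+1)$, pinned according to $\beta$. We take it for $T_\beta$.
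\end{proof}

\section{Queries with no valve and thin databases}\label{sec-thin}

\begin{proposition}\label{prop-thin}
If there is no valve then condition (c) of Theorem~\ref{thm-layered} holds.
\end{proposition}
\begin{proof}
Let $N$ bound the size of the closure of $\kappa$ elements in a thin database. Given a certain thin $D$, take $Z=U(D)$, and let both $\X$ and the parts be the closed sets of size at most $N$. Here $B=\emptyset$. By Lemma~\ref{lem-pump} and Proposition~\ref{prop-tree}, each maximal state $\alpha$ on $\emptyset$ is excluded by a tree of parts of bounded diameter.

Root this tree and prune it from the leaves up. Whenever two subtrees hanging from one node are isomorphic over that node, delete one of them. By amalgamation, $\alpha$ remains excluded. The nodes have bounded size, so the pruned tree has bounded size. The disjoint union of these trees over all $\alpha$ has no world, and is therefore certain. By Lemma~\ref{lem-game}, its image is a certain subdatabase of $D$ of bounded size.
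\end{proof}

The constant in Lemma~\ref{lem-pump} depends on the size of the ports. Large blocks produce large closed sets, so we must remove this dependence. The point is that two models of a chain use at most two facts of each block.

\begin{proposition}\label{prop-mix}
If condition (c) holds with constant $c$, then every chain of length greater than $c$ mixes, whatever the size of its ports and blocks.
\end{proposition}
\begin{proof}
Let $w,w'$ be models of a chain $H=G_1\cup\dots\cup G_n$ with $n>c$. Add the two \emph{end pins} $(X_0,\stt(w,X_0))$ and $(X_n,\stt(w',X_n))$. Build a thin database $D$ as follows. In a block of $H$ with key in $X_0$ keep the fact of $w$. In a block with key in $X_n$ keep that of $w'$. These rules agree on $X_0\cap X_n$. In any other block keep the facts of both. Finally add a witness for each pin. By (W1), a falsifying repair of $D$ extends to the required model.

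Suppose that $D$ is certain, and let $D'$ be a certain subdatabase with at most $c$ blocks. Attribute each original pin to one link that has it. Charge to $G_i$ the witnesses of its pins, and its blocks whose key lies neither in $X_{i-1}$ nor in $X_i$. No block is charged twice. So there is an $i$ such that no block of $D'$ is charged to $G_i$. Put
\[
U_-=X_0\cup\bigcup_{j<i}U(G_j),\qquad U_+=X_n\cup\bigcup_{j>i}U(G_j).
\]
These sets are closed and meet in $X_{i-1}\cap X_i$, where $w$ and $w'$ have the same state.

Using (W2), add to $w$ the witnesses of the left end pin and of the links before $G_i$. Add to $w'$ those of the right end pin and of the links after $G_i$. In the first world rename the elements that are outside $U_-$ and outside these witnesses, and do likewise in the second with $U_+$. The two universes now meet exactly in $U_-\cap U_+$. By Lemma~\ref{lem-glue} the union falsifies $q$. But it contains a fact of every block of $D'$, a contradiction.
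\end{proof}

\section{Blocks of unbounded size}\label{sec-large}

The goal of this section is the following.

\begin{proposition}\label{prop-large}
If every chain of length greater than $c$ mixes, then the depth of certain $d$-layered databases is bounded by a number computable from $q$, $d$ and $c$.
\end{proposition}

Proposition~\ref{prop-tree} gives a shallow tree, but its nodes may be large and may be as hard for Prover as the original database. We therefore alternate two operations: asking boundedly many blocks of the root node, and replacing what remains by a new tree. The rank defined next measures the progress.

\subsection{Positions and their rank}

Let $0\le j\le d$. A {\bf $j$-position} is a pair $(D,B)$ where the \emph{base} $B$ is a closed set containing all elements of level at most $j$. It {\bf refutes} a maximal state $\alpha$ of $D[B]$ if no world over $D$ has state $\alpha$ on $B$. A {\bf cover} of $(D,B)$ is a $j$-position $(E,B)$ with $E[B]=D[B]$, such that $E$ covers $D$ by a map that fixes $B$ and sends no other element into $B$.

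For $Y\subseteq U(D)$, a {\bf $Y$-successor} of $(D,B)$ is any outcome of the following process. First add $Y$ to the base. Then, as long as there is an untreated block whose key consists of base elements of level greater than $j$, replace it by one of its facts and add the elements of that fact to the base. The outcome is a $j$-position, because a fact with a key element of level at most $j$ already has its non-key elements in the base.

We define by induction on $t\ge0$ when a $j$-position has {\bf rank at most $t$}. This holds if there is a set $Y$ of at most $\kappa$ elements such that every state refuted by a $Y$-successor is refuted by a cover of that successor of rank less than $t$. No position has negative rank. If $B=U(D)$ then nothing is refuted and the rank is $0$.

We shall need to change the base of a position $(D,B)$. Let $F$ be a database with $U(F)\cap U(D)=B$, such that $B$ is closed in $F$ and $F[B]$ is a restriction of $D[B]$. Let $D\oplus F$ consist of $F$ and the facts of $D$ whose key is not in $B$. We regard it as a $j$-position with base $U(F)$.

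\begin{lemma}\label{lem-base}
The position $D\oplus F$ refutes a maximal state of $F$ iff $(D,B)$ refutes its restriction to $B$. Its rank is at most that of $(D,B)$.
\end{lemma}
\begin{proof}
The first claim follows from Lemmas~\ref{lem-max} and~\ref{lem-amalg}. We prove the second by induction on the rank, using the same set $Y$. A $Y$-successor of $D\oplus F$ has the form $D'\oplus F'$, where $(D',B')$ is a $Y$-successor of $(D,B)$ and $F'$ has universe $U(F)\cup B'$. If it refutes $\alpha$, then some cover $(E,B')$ of $(D',B')$ of smaller rank refutes the restriction of $\alpha$ to $B'$. Then $E\oplus F'$ is a cover of $D'\oplus F'$ that refutes $\alpha$, and the induction hypothesis bounds its rank.
\end{proof}

\begin{lemma}\label{lem-rank}
Under the hypothesis of Proposition~\ref{prop-large}, for each $j$ there is a computable $t_j$ that bounds the rank of all $j$-positions.
\end{lemma}
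\begin{proof}
We take $t_d=0$. Suppose $t_j$ is known, with $j\ge1$.

Let $(D,B)$ be a $(j-1)$-position, and let $Z\supseteq B$ be such that $Z\setminus B$ has only elements of level $j$. Every set between $B$ and $Z$ is closed. Let $\X$ consist of the sets $B\cup Y$ with $Y\subseteq Z\setminus B$ and $|Y|\le\kappa$. We call $(D,B)$ an \emph{$(s,t)$-assembly} if it has a decomposition with such $Z$ and $\X$ in which each part $P$ is of one of two kinds:
\begin{itemize}
\item \emph{central}: $Z\subseteq P$, and $(P,Z)$ is a $j$-position of rank less than $s$;
\item \emph{pendant}: $P\cap Z\in\X$, and $(P,P\cap Z)$ is a $(j-1)$-position of rank at most $t$.
\end{itemize}
The members of $\X$ are pendant parts of rank $0$. Every $(j-1)$-position is a $(t_j+1,0)$-assembly: put all elements of level $j$ in $Z$, and use $U(D)$ as a central part. So it suffices to bound the rank of $(s,t)$-assemblies by a computable $f(s,t)$. We do this by induction on $s$, for all $t$.

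Given an $(s,t)$-assembly, we play $Y=\emptyset$. A successor only restricts blocks with key in $B$, so by Lemma~\ref{lem-base} it is again an $(s,t)$-assembly. By Proposition~\ref{prop-tree}, each state that it refutes is refuted by a tree of its parts, of height at most some $\Gamma$ that depends only on $c$ and $\kappa$. With base $B$, this tree is a cover. We may therefore set $f(s,t)=u_\Gamma+1$ once we have proved the following claim.

\smallskip
\emph{Claim. There are computable numbers $u_i$, depending on $s$ and $t$, such that if $T$ is a tree of these parts of height at most $i$ and $X$ is a port of its root, then the $(j-1)$-position $(T,X)$ has rank at most $u_i$.}
\smallskip

We use induction on $i$, with $u_{-1}=0$. Let $P$ be the root, and let the subtrees $T_e$ hang from it at ports $X_e$. Each $(T_e,X_e)$ has rank at most $u_{i-1}$.

\emph{The root is pendant.} Let $X'=P\cap Z$, and play $Y=X'\setminus X$. A successor $(T',X')$ only restricts blocks with key in $X'$. It is obtained by gluing $P\oplus T'[X']$ and the $T_e\oplus T'[X']$ along $X'$. By amalgamation, a state that it refutes is refuted by one of these. Each of them is a cover, of rank at most $\max(t,u_{i-1})$ by Lemma~\ref{lem-base}.

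\emph{The root is central.} This case requires $s\ge1$. Play the set $Y$ which shows that the $j$-position $(P,Z)$ has rank at most $s-1$. Let $(T',B')$ be a $Y$-successor of the $(j-1)$-position $(T,X)$, and put $Z'=Z\cup B'$. Since $P$ is closed, $Z'\subseteq P$.

We compare this successor with the successors of $(P,Z)$. The sets $X$ and $Z$ have the same elements of level above $j$. Further elements of level above $j$ enter the base only through $Y$ or through blocks whose key lies entirely above level $j$. Both successor processes treat these blocks. Making the same choices thus gives a $Y$-successor $(P^*,Z')$ of $(P,Z)$, and $T'[P]=P^*\oplus T'[Z']$. By Lemma~\ref{lem-base} and the choice of $Y$, each state $\beta$ refuted by the $j$-position $(T'[P],Z')$ is refuted by a cover $(E_\beta,Z')$ of rank less than $s-1$.

Form $E$ from $T'$ by replacing the root with the union of $T'[Z']$ and all the $E_\beta$, glued along $Z'$. Then $(E,B')$ is a cover of $(T',B')$, and it refutes every state that $(T',B')$ refutes. Indeed, the state on $Z'$ of a maximal world over $E$ is refuted by no $E_\beta$, hence not by $T'[P]$. Amalgamation then gives a world over $T'$ with the same state on $Z'$.

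Finally, $(E,B')$ is an $(s-1,u_{i-1})$-assembly over $Z'$. Its central parts are the $E_\beta$. Besides the sets between $B'$ and $Z'$ required by the definition, its pendant parts are the $T_e\oplus T'[X_e\cup B']$. These have rank at most $u_{i-1}$ by Lemma~\ref{lem-base}, and $X_e\setminus B'$ has at most $\kappa$ elements. So $(E,B')$ has rank at most $f(s-1,u_{i-1})$.

The claim follows with $u_i=1+\max\bigl(t,\,u_{i-1},\,f(s-1,u_{i-1})\bigr)$, where the last term is omitted if $s=0$.
\end{proof}

\subsection{From rank to depth}

\begin{lemma}\label{lem-depth}
There is a computable $m(n,t)$ with the following property. If a $0$-position $(D,B)$ with $|B|\le n$ and rank at most $t$ refutes $\alpha$, then in $m(n,t)$ rounds on $D$ Prover can force the answers to satisfy a pattern over $B$ that is not in $\alpha$.
\end{lemma}
\begin{proof}
We use induction on $t$. Prover takes the set $Y$ given by the rank and asks for the blocks treated in the successor process. The answers determine a successor $(D',B')$. The set $B'$ is the closure of $B\cup Y$ in a consistent database. So its size, the number of rounds used, and the number of states on it are all bounded.

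Each state $\alpha'$ refuted by $(D',B')$ is refuted by a cover of smaller rank. For each such $\alpha'$ in turn, Prover simulates the strategy for that cover, as in Lemma~\ref{lem-game}. Let $p$ be the final set of answers. For each refuted $\alpha'$, it satisfies a pattern over $B'$ outside $\alpha'$.

Suppose that all patterns over $B$ true in $p$ belong to $\alpha$. Then $p$ is a world over $D'[B']$. Add to it a world over $D[B]$ with state $\alpha$, using Lemma~\ref{lem-glue}, and extend the result to a maximal world over $D'[B']$. Its state $\alpha'$ contains $\stt(p,B')$ and restricts to $\alpha$ on $B$. Since $(D,B)$ refutes $\alpha$, the successor refutes $\alpha'$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-large}]
If $D$ is certain, the $0$-position $(D,\emptyset)$ refutes every maximal state on $\emptyset$. By Lemma~\ref{lem-rank} it has rank at most $t_0$. Prover applies Lemma~\ref{lem-depth} to each of these boundedly many states. The state of the answers on $\emptyset$ is then contained in no maximal state. By Lemma~\ref{lem-max}(1) the answers do not form a world, so they satisfy $q$.
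\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-layered}]
Proposition~\ref{prop-hard} gives (a)$\Rightarrow$(b) and the hardness statement. Proposition~\ref{prop-thin} gives (b)$\Rightarrow$(c). Propositions~\ref{prop-mix} and~\ref{prop-large}, with Lemma~\ref{lem-game}, give (c)$\Rightarrow$(d), with bounds computable from $c$. Clearly (d)$\Rightarrow$(a).

To decide the conditions we search in parallel for a valve and for a constant as in (c). Exactly one of the two exists. Valves can be recognized, because the states of the worlds over a given database are computable: a world can be cut down to its repair and one match for each pattern of its state.

For a given $c\ge\kappa$, condition (c) can also be tested. Take a counterexample $D$ with as few facts as possible. It is not consistent, since a match of $q$ uses at most $\kappa$ facts. Fixing a two-fact block in either way gives a database that has a certain subdatabase with at most $c$ blocks. The blocks involved in these two subdatabases, together with the fixed block, form a certain subdatabase of $D$. By minimality $D$ has at most $2c+1$ blocks, which leaves finitely many databases to check.
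\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-stratified}]
Compute a grading showing that $q$ is stratified, with values in $\{1,\dots,d\}$. Given an arbitrary database, replace the element $e$ in position $i$ of each $R$-fact by $(e,o(R,i))$. The result is $d$-layered. This replacement is a bijection on facts that preserves blocks. Each variable of $q$ occurs only in positions with one value of $o$, so a set of facts satisfies $q$ iff its image does. Depth is therefore preserved, and $q$ is bounded iff it is bounded on $d$-layered databases. Now apply Theorem~\ref{thm-layered}.
\end{proof}

\section{Graded queries}\label{sec-graded}

Databases are now arbitrary. Fix a grading of $q$ in which $o$ takes its values in $\{0,\dots,\delta\}$. The \emph{copy at time $t$} of a fact $R(e_1\dots e_m)$ is
\[
R\bigl((e_1,t+o(R,1))\ \dots\ (e_m,t+o(R,m))\bigr).
\]
Let $D^n$ consist of the copies of the facts of $D$ at times $1,\dots,n$. Its blocks are the copies of the blocks of $D$, one for each time. It is $(n+\delta)$-layered and covers $D$.

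\begin{proposition}\label{prop-unroll}
Suppose that the graded query $q$ satisfies condition (1) or (3) of Theorem~\ref{thm-graded}. Then there is $n_0$ such that $D^{n_0}$ is certain whenever $D$ is.
\end{proposition}

A repair of $D^n$ is a word $r_1\dots r_n$ of repairs of $D$. The idea is to stretch a falsifying word until it contains a long constant factor.

\begin{lemma}\label{lem-stretch}
Under the same hypothesis there is $n_0$, independent of $D$, with the following property. For every falsifying word $r_1\dots r_n$ with $n\ge n_0$ there is a falsifying word $r'_1\dots r'_{n+1}$ such that $r'_1=r_1$, $r'_{n+1}=r_n$, and $r'_t\subseteq r_{t-1}\cup r_t$ for $1<t\le n$.
\end{lemma}
\begin{proof}
Let $E$ be the union of the given word and its shift by one unit of time. It is a thin restriction of $D^{n+1}$, and we must show that it is not certain. Let $E^-$ be $E$ without the facts at time $n+1$, and let $E^+$ be $E$ without the facts at time $1$. The word is a repair of $E^-$, and its shift is a repair of $E^+$. So any disjoint union of copies of $E^-$ and $E^+$ has a repair that maps homomorphically to the word. Such a union is not certain.

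Assume (1). By Gaifman's theorem~\cite{Gaifman}, the sentence defining $\certain(q)$ is equivalent to a Boolean combination of sentences of the form ``there are $m'$ elements, at pairwise distance greater than $2\lambda'$, whose $\lambda'$-neighbourhoods satisfy $\psi$''. Let $m$ and $\lambda$ bound all these $m'$ and $\lambda'$. Let $M$ be the disjoint union of $m$ copies of $E^-$ and $m$ copies of $E^+$.

The facts of $E$ that touch a given $\lambda$-neighbourhood have times differing by at most $(2\lambda+1)\delta$. If $n$ exceeds this number, each $\lambda$-neighbourhood of $E$ is also one of $E^-$ or of $E^+$, and so has copies in $m$ different components of $M$. Thus $M$ and its disjoint union with $E$ satisfy the same sentences of the above form. Since $M$ is not certain, neither is that union, and so neither is $E$.

Assume (3), and let $n\ge(c+1)(\delta+1)$. A subdatabase of $E$ with at most $c$ blocks misses $\delta+1$ consecutive times. Its facts before and after this gap share no element. It is therefore a disjoint union of a subdatabase of $E^-$ and one of $E^+$, and it is not certain. By (3), $E$ is not certain.
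\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-unroll}]
Suppose that $D^{n_0}$ has a falsifying word. A \emph{change} in a word is a pair formed by a block of $D$ and a time $t$, such that $r_t$ and $r_{t+1}$ differ on that block.

Lemma~\ref{lem-stretch} does not increase the number of changes. Indeed, on a fixed block, $r'_t$ agrees with $r_{\varphi(t)}$ for some $\varphi(t)\in\{t-1,t\}$, and any such $\varphi$ is non-decreasing. Iterating the lemma gives arbitrarily long falsifying words with a bounded number of changes. As $D$ has finitely many repairs, there is a repair $r$ such that the constant word $r\dots r$ is falsifying for every length.

Suppose $\mu$ matches a disjunct of $q$ in $r$. By the definition of a grading, the map $x\mapsto(\mu(x),g(x)+z)$ sends each atom to a copy of a fact of $r$. For large $z$ all these copies have positive times. So a long enough constant word satisfies $q$, a contradiction. Hence $r$ falsifies $q$ and $D$ is not certain.
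\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-graded}]
Clearly (2) implies (1). It also implies (3): on a thin database a winning strategy of $m$ rounds involves fewer than $2^m$ blocks, and these form a certain subdatabase.

Assume (1) or (3), and take $n_0$ from Proposition~\ref{prop-unroll}. For $d=n_0+\delta$, condition (a) or (c) of Theorem~\ref{thm-layered} holds. So the certain $d$-layered databases have depth at most some $m$. If $D$ is any certain database, then $D^{n_0}$ is certain, $d$-layered, and covers $D$. By Lemma~\ref{lem-game}, $\depth(D)\le m$, and $q$ is bounded.
\end{proof}

\section{Conclusion}

For graded unions of conjunctive queries without constants and with nonempty keys, every first-order rewriting of certainty is equivalent to a bounded unfolding of the greedy fixpoint algorithm. Whether a rewriting exists is determined by the databases with at most two facts per block. For stratified queries this is decidable, and the alternative is \logsp-hardness.

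The test for condition (c) in the proof of Theorem~\ref{thm-layered} applies unchanged to condition (3) of Theorem~\ref{thm-graded}. So the first-order rewritable graded queries are recursively enumerable. We do not obtain a decision procedure for all graded queries. Our bounds come from nested recursions and are very large, and the complexity of the decision problem for stratified queries is left open.

The boundedness conjecture for all conjunctive queries is not settled here. The grading is used only to unroll a database into a layered one without losing matches of the query. This fails when the query contains a cycle of key references, as the 2way-determined queries of~\cite{PSS} do. By Theorem~\ref{thm-layered}, a counterexample would have to be bounded on the $d$-layered databases for every fixed $d$.

\end{document}
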